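# The Bit Complexity of Distributed ℓ_p Regression: A Threshold at p = 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\ell_p$ regression in the coordinator model, where the rows of an $n\times d$ system with $L$-bit entries are split among $s$ servers. For $1\le p\le2$, Ghadiri, Lee, Padmanabhan, Swartworth, Woodruff and Ye (STOC 2024) gave protocols using $\tilde O(sdL+d^2L/\mathrm{poly}(\varepsilon))$ bits. For $2<p<4$ they obtained $\tilde O(sd^2L+d^{p/2+1}L)$, and they asked whether the $sd^2L$ term can be reduced for all $p$.

We reduce both terms. For every fixed $1<p<\infty$, a $(1+\varepsilon)$-approximation can be found with
$$\tilde O\big((sd+d^{\max(2,p/2)})(L+\log\varepsilon^{-1})\log\varepsilon^{-1}\big)$$
bits, whatever the condition number. The least squares bound $\tilde O(sdL+d^2L)$ therefore holds up to $p=4$, where a subspace embedding needs $\Omega(d^3)$ bits. We also prove that it fails for every $p>4$: the exponent $p/2$ cannot be lowered, even with unlimited rounds.

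## 1 Introduction

When the data of an optimization problem are spread over many machines, communication often dominates the cost of solving it. Vempala, Wang and Woodruff [VWW20] measured this cost in bits for linear systems, regression and linear programming. Ghadiri et al. [GLP+24] then showed that approximate $\ell_p$ regression with $p\le2$ costs about as much as solving a linear system.

The $\ell_p$ protocols in these papers, and in [WZ13, EKM+24], send a subspace embedding to the coordinator. For $p>2$, any summary that approximates $\|Ax\|_p$ for all $x$ takes $\Omega(d^{p/2+1})$ bits [LWW21]. Iterative methods avoid such a summary, but the method of [JLS22] solves $\tilde O(d^{(p-2)/(3p-2)})$ linear systems, each involving every server. We ask which values of $p$ allow both costs to be avoided.

**Our setup.** We use the following standard model.

**Definition 1.1 (Coordinator Model).** Each of $s$ servers has a two-way link to a coordinator. A server acts on its input, shared randomness, and the history of its own link. The coordinator schedules the messages and produces the output. The cost is the worst-case total number of bits, and local computation is free.

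### 1.1 Our Contributions

| Regression problem | [GLP+24] | This paper |
|---|---|---|
| $p=1$ | $sdL+d^2L\varepsilon^{-4}$ | $sdL+d^2L\varepsilon^{-2}$ |
| $1<p<2$ | $sdL+d^2L\varepsilon^{-4}$ | $sdL+d^2L$ |
| $p=2$ | $sdL+d^2L\varepsilon^{-1}$ | $sdL+d^2L$ |
| $2<p<4$ | $sd^2L+d^{p/2+1}L$ (constant $\varepsilon$) | $sdL+d^2L$ |
| $p\ge4$ | not treated | $sdL+d^{p/2}L$ |

*Table 1: Communication up to logarithmic factors, for $\varepsilon\ge1/\mathrm{poly}(n)$ and arbitrary condition number.*

**General Setup.** Server $j$ holds a block $(A^{(j)},b^{(j)})$ of rows of $(A,b)$, indexed by a set $R_j$. The entries are integers of magnitude at most $2^L$. The number of rows is at most a known $n\ge\max(s,d,2)$. The exponent $p$ is fixed.

#### 1.1.1 ℓ_p Regression and Subspace Embeddings

**Theorem 1.2 (ℓ_p Regression in the Coordinator Model).** Let $1<p<\infty$ and $0<\varepsilon<1/2$. There is a protocol that, with probability at least $0.9$, outputs $\hat x$ with $\|A\hat x-b\|_p\le(1+\varepsilon)\min_x\|Ax-b\|_p$, using
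$$\tilde O\big((sd+d^{\max(2,p/2)})(L+\log\varepsilon^{-1})\log\varepsilon^{-1}\big)\ \text{ bits.}$$

The $sd^2L$ term can also be removed when an embedding is wanted. The next result covers $\ell_1$ regression as well, by applying it to $[A,b]$.

**Theorem 1.3 (Subspace Embeddings).** Let $1\le p<\infty$. With constant probability, the coordinator can learn $\tilde A$ with $\|\tilde Ax\|_p=(1\pm\varepsilon)\|Ax\|_p$ for all $x$, using $\tilde O(sdL+d^{\max(1,p/2)+1}\varepsilon^{-2}L)$ bits.

#### 1.1.2 Lower Bounds

A multiplicative approximation solves consistent systems exactly. Hence the $\tilde\Omega(sd+d^2L)$ bound of [VWW20] applies to every $p$, and the exponent $2$ is optimal for $p\le4$. Beyond $p=4$ we prove a stronger bound.

**Theorem 1.4.** Fix $p>2$ and $0<\sigma<p/2-1$. There are $c,C>0$ such that the following holds for large $d$, $s=\lceil d^\sigma\rceil+1$, $n=sd$ and $L\ge d^C$. Every protocol that finds a $2$-approximate $\ell_p$ regression solution with probability $2/3$ uses $\Omega(sd^{1+c}L)$ bits.

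Given $a<p/2$, choosing $\sigma>a-1$ rules out a bound of $\tilde O((sd+d^a)L)$. Thus **$\max(2,p/2)$ is exactly the least $a$ for which constant-factor $\ell_p$ regression has communication complexity $\tilde O((sd+d^a)L)$.**

### 1.2 Technical Overview

#### 1.2.1 Regression

Iterative refinement [AKPS19] reduces high accuracy to a sequence of crude approximations. For $p<2$ we obtain these by distributing the multiscale sampling of Jambulapati, Lee, Liu and Sidford [JLLS24].

The main new step is for $p>2$. We run stochastic gradient descent, choosing each server according to the Lewis-weighted *squared* norm of its current residual. The variance is then $d$ times a moment of order $2p-4$. The objective controls this moment precisely when $2p-4\le p$, that is, when $p\le4$.

Squared norms can be estimated from $\tilde O(1)$ sketched rows per server. We show that a sketch stays valid until its server is chosen, so each step contacts only $O(1)$ servers in expectation. This argument is a relative of sketch switching [BJWY20]. Preconditioned and sketch-based importance sampling for gradient descent appear in [YCRM16, MWZ22].

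To avoid the condition number, we send vectors modulo a power of two. This device is related to modulo quantization [DGM+21] and to the omission of high-order bits in [GLP+24].

#### 1.2.2 Lower Bounds

We hide a chain $v_0,\dots,v_q$ among the servers, in the spirit of the oracle lower bounds of [WS16]. Finding the next link requires a new vector-length exchange with many servers.

To prove this, we mask each server's matrix with a key held by the coordinator. We show that a short transcript depends on the unmasked matrix essentially only through a few matrix-vector products. The proof combines a Euclidean version of the density-restoring partitions of [GPW17] with the double large sieve [BI86].

### 1.3 Notation and Preliminaries

The rows of $A$ are $a_i^\top$, and $\|z\|_H^2=z^\top Hz$. We write $\Pi_S$ for orthogonal projection onto $S$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $p$, and for matrices they refer to the Loewner order.

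Put $B=L+\log(n/\varepsilon)$. A *word* is $O(B)$ bits, and $\tilde O$ hides $\mathrm{polylog}(nB)$. "With high probability" (w.h.p.) means failure probability $(nB)^{-C}$ for a constant $C$ of our choice. A subroutine that exceeds its stated cost by a large constant factor is stopped and counted as failed.

**Fact 1.5 ([GLP+24, Section 2.2]).** For a row-partitioned matrix $A$ with word-size fixed-point entries, the coordinator can learn $\tilde H\asymp A^\top A$ w.h.p. using $\tilde O(sd+d^2)$ words.

The success probability is amplified by repeating and keeping an output that is close to most of the others. Since $\tilde H$ reveals $\ker A$, we may delete dependent columns. We may also delete zero rows of $A$. So we assume that $A$ has full column rank and no zero row.

**Fact 1.6 (Lewis weight sampling).** Let $\|w\|_1=O(d)$ and $W=\mathrm{diag}(w)$. Sampling and rescaling $\tilde O(d^{\max(1,p/2)}\varepsilon^{-2})$ rows in proportion to $w$ gives a $(1\pm\varepsilon)$ embedding with constant probability in each of these cases:

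- $1\le p\le2$ and $w$ dominates the $\ell_p$ Lewis weights [CP15].
- $p>2$ and $w$ dominates the leverage scores of $W^{1/2-1/p}A$ [WY23, Theorem 1.3].

**Fact 1.7 (Dual Sudakov inequality [LT91]).** Given $n$ linear forms of norm at most $1$, the Euclidean unit ball splits into $\exp(O(t^{-2}\log n))$ parts on which each form varies by at most $t$.

**Fact 1.8 (Double large sieve [BI86, Lemma 2.4]).** Let $\nu,\nu'$ be complex measures on $\mathbb R^e$, supported on $\{|x_i|\le X_i\}$ and $\{|y_i|\le Y_i\}$ respectively. Then
$$\Big|\iint e^{2\pi\mathrm i\langle x,y\rangle}d\nu\,d\nu'\Big|^2\le(2\pi^2)^e\prod_i(1+X_iY_i)\cdot|\nu|^{\otimes2}\Big\{|x_i-x_i'|\le\tfrac1{2Y_i}\ \forall i\Big\}\cdot|\nu'|^{\otimes2}\Big\{|y_i-y_i'|\le\tfrac1{2X_i}\ \forall i\Big\}.$$

The original statement is for finite sums, and the version for measures follows by a limit. We also use the Johnson–Lindenstrauss (JL) lemma, Gaussian singular value bounds, and the VC theorem [Ver18].

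## 2 Regression in the Coordinator Model

This section proves Theorems 1.2 and 1.3.

### 2.1 Queries and Weights

**Lemma 2.1.** Suppose $z$ lies on a known grid $2^{-O(B)}\mathbb Z^d$ and $\|Az\|_\infty\le2^{O(B)}$. Then $O(d)$ words from the coordinator let server $j$ compute $A^{(j)}z$ exactly.

*Proof.* After scaling, $z$ is integral and $\|Az\|_\infty<2^t$ with $t=O(B)$. Send $z\bmod2^{t+1}$. This determines $A^{(j)}z\bmod2^{t+1}$, and hence $A^{(j)}z$. ∎

We call this *querying* server $j$ at $z$. No bound on $z$ itself is needed.

**Lemma 2.2.** Suppose the servers hold weights $w_i\in[2^{-O(B)},2^{O(B)}]$ for their rows, and let $H=A^\top WA$. Using $\tilde O(sd+d^2)$ words, w.h.p. the coordinator learns $\tilde H\asymp H$, and each server learns $\|a_i\|_{H^{-1}}$ within a constant factor for each of its rows. These norms lie in $[2^{-O(B)},2^{O(B)}]$.

*Proof.* Since $a_i$ is a nonzero integer vector and $H\succeq w_ia_ia_i^\top$, we have $\|H\|^{-1/2}\le\|a_i\|_{H^{-1}}\le w_i^{-1/2}$. This gives the last claim.

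Round the weights to powers of four and apply Fact 1.5 to $W^{1/2}A$. The coordinator then forms $z=\tilde H^{-1/2}\zeta$ for $\tilde O(1)$ random sign vectors $\zeta$. By JL, the root mean square of $a_i^\top z$ is $\asymp\|a_i\|_{H^{-1}}$. By the last claim, $\|Az\|_\infty\le2^{O(B)}$, and rounding $z$ to a grid $2^{-O(B)}\mathbb Z^d$ preserves the estimates. Query every server at the rounded vectors. ∎

The next lemma is the averaging method of [JLS22].

**Lemma 2.3.** Let $p\ge2$. Using $\tilde O(sd+d^2)$ words, the servers obtain w.h.p. numbers $\mu_i\gtrsim1/n$ with $\sum_i\mu_i\le1$ such that
$$u_i=\mu_i^{-1/p}a_i\quad\text{and}\quad H=\sum_i\mu_iu_iu_i^\top\qquad\text{satisfy}\qquad\|u_i\|_{H^{-1}}^2\lesssim d .$$

*Proof.* Let $\psi_i(w)=w_i^{-2/p}a_i^\top(A^\top W^{1-2/p}A)^{-1}a_i$. Then
$$1/\psi_i(w)=w_i^{2/p}\min_{a_i^\top z=1}\sum_lw_l^{1-2/p}(a_l^\top z)^2$$
is a product of positive concave functions, so $\psi_i$ is log-convex. The numbers $w_i\psi_i(w)$ are the leverage scores of $W^{1/2-1/p}A$.

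Start at $w^1_i=d/n$ and use Lemma 2.2 to set $w_i^{t+1}\asymp w_i^t\psi_i(w^t)+d/n$. Then $d/n\lesssim w_i^t\lesssim1$ and $\|w^t\|_1\lesssim d$. The average $\bar w$ of the first $T=\lceil\log n\rceil$ iterates satisfies
$$\psi_i(\bar w)\le\prod_{t\le T}\psi_i(w^t)^{1/T}\lesssim(w_i^{T+1}/w_i^1)^{1/T}\lesssim1.$$
Take $\mu=\bar w/(Cd)$. Since $\psi_i$ is homogeneous of degree $-1$, we get $\|u_i\|^2_{H^{-1}}=\psi_i(\mu)\lesssim d$. ∎

### 2.2 First Protocol: Adaptive Server Sampling for p ≥ 2

**Proposition 2.4.** Let $p\ge2$. Suppose the coordinator knows a closed convex set $\mathcal K$ that contains some $z^*$ with $\|Az^*\|_p\le1$. Using $\tilde O(sd+d^{\max(2,p/2)})$ words, it finds, with probability at least $3/4$, a point $z\in\mathcal K$ with $\|Az\|_p\lesssim1$.

Take $\mu,u_i,H$ from Lemma 2.3, and put $\ell_j(z)=\sum_{i\in R_j}\mu_i(u_i^\top z)^2$. A *sketch* of server $j$ is a matrix $GDA^{(j)}$. Here $G$ is a fresh sign matrix with $\tilde O(1)$ rows, and $D$ is diagonal, with $D_{ii}$ equal to $\mu_i^{1/2-1/p}$ rounded to a power of two. A sketch takes $\tilde O(d)$ words. For any fixed $z$, it gives w.h.p. an estimate $e_j(z)\asymp\ell_j(z)$.

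> **Algorithm 1.**
>
> Compute $\tilde H\asymp H$ with $\tilde H\preceq H$. Set $\mathcal K'=\mathcal K\cap\{\|z\|_{\tilde H}\le1\}$ and $T=\lceil Cd^{\max(1,p/2-1)}\rceil$. Pick $z_1\in\mathcal K'$ and collect a sketch from every server. For $t=1,\dots,T$:
>
> 1. Round $z_t$ to $\bar z_t\in2^{-O(B)}\mathbb Z^d$ with $\|A(z_t-\bar z_t)\|_p\le1$.
> 2. Select each server $j$ independently with probability $q_j=\min(1,e_j(\bar z_t)+1/s)$.
> 3. Query each selected server at $\bar z_t$. It returns $g_j=\sum_{i\in R_j}c_i(a_i^\top\bar z_t)a_i$, where in each nonzero term $c_i$ is $|a_i^\top\bar z_t|^{p-2}$ rounded up to a power of two. It also replaces its sketch.
> 4. Set $\hat g=\sum_{j\text{ selected}}g_j/q_j$. Let $z_{t+1}$ be the $\tilde H$-norm projection of $z_t-\tilde H^{-1}\hat g/T$ onto $\mathcal K'$.
>
> Output $\frac1T\sum_tz_t$.

**Lemma 2.5.** W.h.p., $e_j(\bar z_t)\asymp\ell_j(\bar z_t)$ for all $j$ and $t$.

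*Proof.* Draw in advance all the sign matrices and the uniform variables that decide the selections. Fix one sign matrix $G$ of server $j$. Consider the modified run in which $j$ is never selected once $G$ is in use. Its query points are independent of $G$, so w.h.p. $G$ is accurate at all of them.

The value $q_j$ of an unselected server does not enter Step 4. Therefore the real and modified runs have the same query points up to and including the step at which $G$ is replaced. Take a union bound over the $s(T+1)$ sign matrices. ∎

*Proof of Proposition 2.4.* Write $F(z)=\|Az\|_p^p=\sum_i\mu_i|u_i^\top z|^p$. Hölder's inequality gives $\|z\|_H\le\|Az\|_p$. Hence $z^*\in\mathcal K'$ and $\|\bar z_t\|_H\lesssim1$. It follows that $y_i:=|u_i^\top\bar z_t|\lesssim\sqrt d$, so the queries satisfy Lemma 2.1.

**Communication cost.** On the event of Lemma 2.5, $\sum_jq_j\lesssim1$ at every step. The expected total number of selections is therefore $O(T)$, and each costs $\tilde O(d)$ words.

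**Correctness.** Let $\kappa_j=\sum_{i\in R_j}\mu_iy_i^{2p-4}$ and $g=\sum_jg_j$. By the triangle and Cauchy–Schwarz inequalities,
$$\|g_j\|_{\tilde H^{-1}}^2\lesssim d\Big(\sum_{i\in R_j}\mu_iy_i^{p-1}\Big)^2\le d\,\ell_j(\bar z_t)\,\kappa_j,\qquad\text{and likewise}\qquad\|g\|^2_{\tilde H^{-1}}\lesssim d\sum_j\kappa_j.$$
For $p\le4$ we have $y_i^{2p-4}\le1+y_i^p$. For $p>4$ we have $y_i^{2p-4}\lesssim d^{p/2-2}y_i^p$. In both cases,
$$d\sum_j\kappa_j\lesssim d^{\max(1,p/2-1)}\big(1+F(\bar z_t)\big).$$

Given the past, $\hat g$ has mean $g$ and second moment at most $\|g\|^2_{\tilde H^{-1}}+\sum_j\|g_j\|^2_{\tilde H^{-1}}/q_j$. If the current estimates are accurate, then $q_j\gtrsim\ell_j(\bar z_t)$. Otherwise the second moment is still $n^{O(1)}$, because $q_j\ge1/s$. So Lemma 2.5 gives, for large $C$,
$$\mathbb E\|\hat g\|_{\tilde H^{-1}}^2\le\tfrac Tp\big(1+\mathbb EF(\bar z_t)\big).$$

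The vector $g$ is the gradient at $\bar z_t$ of a convex function $\frac1p\sum_i\omega_i|a_i^\top z|^p$ with all $\omega_i\in[1,2]$. Comparing $\bar z_t$ with $z^*+\bar z_t-z_t$ gives $\langle g,z_t-z^*\rangle\ge(F(\bar z_t)-2^{p+1})/p$. Projection does not increase the distance to $z^*$, so
$$\mathbb E\|z_{t+1}-z^*\|^2_{\tilde H}\le\mathbb E\|z_t-z^*\|^2_{\tilde H}-\frac{\mathbb EF(\bar z_t)-2^{p+2}-1}{pT}.$$
Summing over $t$ yields $\frac1T\sum_t\mathbb EF(\bar z_t)\le4p+2^{p+2}+1$. The output $z$ satisfies $\|Az\|_p\le1+(\frac1T\sum_tF(\bar z_t))^{1/p}$, and Markov's inequality finishes the proof. ∎

### 2.3 Second Protocol: Multiscale Row Sampling for p ≤ 2

The weights and the covering argument in this subsection are due to [JLLS24]. We need only a crude one-sided version, which we prove in full.

Let $1\le p\le2$, and define
$$\phi_i(t)=\gamma(|r_i|+|t|)^{p-2}t^2,\qquad\Phi(z)=\sum_i\phi_i(a_i^\top z).$$
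Here $r_i$ is a word-size integer known to the owner of row $i$, and $\gamma\in[2^{-O(B)},2^{O(B)}]$ is known to everyone. Note that $\kappa\phi_i(t)\le\phi_i(\kappa t)\le\kappa^2\phi_i(t)$ for $\kappa\ge1$.

**Proposition 2.6.** Using $\tilde O(sd+d^2)$ words, the coordinator learns a random function $\tilde\Phi\ge0$ with $\mathbb E\tilde\Phi(z)=\Phi(z)$. W.h.p., every $z$ with $\Phi(z)\ge1$ has $\tilde\Phi(z)\ge c_0/\log n$, where $c_0>0$ is a constant.

*Proof.* **Weights.** Let $\lambda$ range over $1,\frac12,\frac14,\dots,\lambda_0$, where $\frac1{4d}<\lambda_0\le\frac1{2d}$. For $\theta>0$ define
$$H_\lambda(\theta)=\sum_i\frac{\phi_i(\theta_i)}{\lambda\theta_i^2}a_ia_i^\top,\qquad\mathcal T_\lambda(\theta)_i=\|a_i\|_{H_\lambda(\theta)^{-1}}.$$
By the growth bounds on $\phi_i$, the map $\mathcal T_\lambda$ is a $\frac12$-contraction in the metric $\|\log\theta-\log\theta'\|_\infty$. Let $\theta^\lambda$ be its fixed point and $H_\lambda=H_\lambda(\theta^\lambda)$. Taking a trace gives $\sum_i\phi_i(\theta_i^\lambda)=\lambda d$. Since $\mathcal T_{\lambda/2}=\mathcal T_\lambda/\sqrt2$, the vectors $\theta^\lambda$ and $\theta^{\lambda/2}$ agree within a factor of $2$.

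By Lemma 2.2, $\mathcal T_\lambda(\mathbf1)$ is at distance $O(B)$ from $\mathbf 1$, and hence so is $\theta^\lambda$. Thus $O(\log B)$ approximate iterations give the servers $\theta^\lambda$ within a constant factor.

Each row is sampled independently with probability $\pi_i$, a power of two that is at least, and within a constant factor of,
$$\min\Big(1,\ C\log^2(nB)\sum_\lambda\phi_i(\theta_i^\lambda)/\lambda\Big).$$
The servers send $(a_i,r_i,\pi_i)$ for the $\tilde O(d)$ sampled rows. Set $\tilde\Phi(z)=\sum_{i\text{ sampled}}\phi_i(a_i^\top z)/\pi_i$.

**Covering.** Put $|z|_\lambda=\max_i|a_i^\top z|/\theta_i^\lambda$, so that $|z|_\lambda\le\|z\|_{H_\lambda}$. If $|z|_\lambda\le1$, then $\|z\|^2_{H_\lambda}\le\Phi(z)/\lambda$.

Let $\mathcal B=\{\Phi\le1\}$. Every $z\in\mathcal B$ has $|z|_1\le1$, since $\kappa=|z|_1>1$ would give $1\le\Phi(z/\kappa)\le1/\kappa$. Also $\Phi((z-z')/2)\le2$ for $z,z'\in\mathcal B$. So a subset of $\mathcal B$ with $|\cdot|_\lambda$-diameter at most $2$ has $H_\lambda$-diameter $O(\lambda^{-1/2})$.

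By Fact 1.7, such a subset splits into $\exp(O(\lambda^{-1}\log n))$ parts of $|\cdot|_\lambda$-diameter at most $\frac12$. These parts have $|\cdot|_{\lambda/2}$-diameter at most $1$. By induction, $\mathcal B$ itself splits into $\exp(O(\lambda^{-1}\log n))$ parts of $|\cdot|_\lambda$-diameter at most $\frac12$.

**Sampling.** Let $\Phi(z)=1$ and $J_\lambda(z)=\{i:\theta_i^\lambda\le|a_i^\top z|\le2\theta_i^\lambda\}$. A row in none of these sets has $|a_i^\top z|<\theta_i^{\lambda_0}$, and such rows contribute at most $\frac12$ in total. Hence for some $\lambda$,
$$\sum_{i\in J_\lambda(z)}\phi_i(\theta_i^\lambda)\gtrsim1/\log n.\tag{1}$$

In each scale-$\lambda$ part that contains a point satisfying (1), fix one such point $z_0$. In the sampled and reweighted version of its sum, every random term is at most $\lambda/(C\log^2(nB))$. By Chernoff and a union bound, w.h.p. all these sums keep half their value.

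Every $z$ in the part of $z_0$ has $|a_i^\top z|\ge\theta_i^\lambda/2$ on $J_\lambda(z_0)$, so $\tilde\Phi(z)\gtrsim1/\log n$. Monotonicity along rays handles $\Phi(z)>1$. ∎

### 2.4 Proof of Main Results

*Proof of Theorem 1.2.* **Initialization.** Fact 1.5 applied to $[A,b]$ gives $x_0$ and $R$ with $R\asymp\|Ax_0-b\|_2\asymp\min_x\|Ax-b\|_2$. If $R=0$, output $x_0$.

Otherwise let $Z=2^{C_0B}$ for a large constant $C_0$, and choose a positive integer $\Lambda$ with $\Lambda R\asymp Z$. We minimize $f(x)=\|Ax-\Lambda b\|_p^p$ and divide the result by $\Lambda$. Let $x^*$ be the minimizer and $f^*=f(x^*)$. All iterates are integer vectors, starting from the rounding of $\Lambda x_0$. Both $f^*$ and the initial value are within a factor $n^{O(1)}$ of $Z^p$.

**Precision.** The coordinator discards any candidate $x$ with $\|Ax-\Lambda b\|_2>n^{C}Z$, which it can test within a constant factor. For any other candidate, Lemma 2.1 applied to $[A,b]$ at $(x,-\Lambda)$ gives the servers $r=Ax-\Lambda b$.

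The servers round $|r_i|^p$ and $p|r_i|^{p-1}\mathrm{sgn}(r_i)$ down to integers. They return the corresponding sums, giving estimates $\hat f(x)$ of $f(x)$ and $\hat g$ of $\nabla f(x)$ with $O(sd)$ words.

Let $\Phi_x(z)=\sum_i(|r_i|+|a_i^\top z|)^{p-2}(a_i^\top z)^2$. There are three sources of error:

- $|\hat f-f|\le n$.
- $|\langle\hat g-\nabla f(x),z\rangle|\le\|Az\|_1\le n^{O(1)}Z$ whenever $\Phi_x(z)\le n^{O(1)}Z^p$.
- Rounding a point with $f\le n^{O(1)}Z^p$ changes $f$ by at most $n^{O(1)}2^LZ^{p-1}$.

Since $p>1$, a large $C_0$ makes all three smaller than $2^{-C_1B}f^*$ for any desired constant $C_1$. They are absorbed by the slack in the constants below.

**One step.** For real $r$ and $t$,
$$|r-t|^p-|r|^p+p|r|^{p-1}\mathrm{sgn}(r)\,t\asymp(|r|+|t|)^{p-2}t^2.\tag{2}$$
The case $r=0$ is immediate, and by homogeneity it remains to check $r=1$. There both sides are positive for $t\ne0$, of order $t^2$ near zero, and of order $|t|^p$ at infinity.

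Suppose $\Gamma/2<\hat f(x)-f^*\le\Gamma$, where $\Gamma\ge\varepsilon n^{-O(1)}Z^p$. Let $z^*=x-x^*$. Convexity gives $\langle\hat g,z^*\rangle\ge\Gamma/3$. Applying (2) at $x^*$, where the gradient vanishes, gives $\Phi_x(z^*)\asymp f(x)-f^*\lesssim\Gamma$. Here we used $|r-t|+|t|\asymp|r|+|t|$.

With probability at least $1/2$, we can now find $z$ with
$$\langle\hat g,z\rangle\ge\Gamma/3\quad\text{and}\quad\Phi_x(z)\lesssim\Gamma\log n.\tag{3}$$

- If $p\ge2$, then $\Phi_x(z)\asymp Q(z)+\|Az\|_p^p$, where $Q(z)=\sum_{r_i\ne0}|r_i|^{p-2}(a_i^\top z)^2$. Round these weights to powers of four and use Fact 1.5 to get $\tilde Q\asymp Q$. Apply Proposition 2.4 to the set $\{z:\langle\hat g,z\rangle\ge\Gamma/3,\ \tilde Q(z)\le C\Gamma\}$, scaled by $(C\Gamma)^{-1/p}$.
- If $p<2$, apply Proposition 2.6 with $\gamma=1/(C\Gamma\log n)$. Take any $z$ with $\langle\hat g,z\rangle\ge\Gamma/3$ and $\tilde\Phi(z)<c_0/\log n$. By Markov's inequality, $z^*$ qualifies with probability $0.9$.

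For $0<\eta\le1$ we have $\Phi_x(\eta z)\le\eta^{\min(p,2)}\Phi_x(z)$. So (2) and (3) give
$$f(x-\eta z)\le f(x)-\eta\Gamma/4+O(\eta^{\min(p,2)}\Gamma\log n).$$
For a suitable $\eta=1/\mathrm{polylog}(n)$, the rounding of $x-\eta z$ therefore lowers $\hat f$ by at least $\eta\Gamma/6$.

**Iteration.** We accept a candidate only if it lowers $\hat f$. Starting from $\hat f(x)-f^*\le\Gamma$, after $\tilde O(1)$ attempts the gap is w.h.p. at most $\Gamma/2$. Halving $\Gamma$ from $n^{O(1)}Z^p$ down to $\varepsilon n^{-O(1)}Z^p\le\varepsilon f^*/2$ takes $O(\log(n/\varepsilon))$ phases. Each phase costs $\tilde O(sd+d^{\max(2,p/2)})$ words. ∎

*Proof of Theorem 1.3.* If $\varepsilon<1/n$, send all the rows. Otherwise $B=O(L+\log n)$. For $p\le2$, take $r=0$ and $\gamma=\lambda=1$ in Section 2.3. Then the numbers $(\theta_i^1)^p$ are the Lewis weights. For $p>2$, use $\bar w$ from Lemma 2.3. In either case, round the computed weights to powers of two, multiply by a large constant, and apply Fact 1.6. ∎

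## 3 Lower Bounds

This section proves Theorem 1.4.

### 3.1 Lower Bound Primitives

We give one server's input to the coordinator for free, and write $s=\lceil d^\sigma\rceil$ for the number of remaining servers. Set $c=\frac1{500}\min(\sigma,\frac12-\frac{\sigma+1}p)$ and
$$K=\lceil d^c\rceil,\qquad q=K^2,\qquad\rho=K^{-10},\qquad h=K^{28},$$
$$k=h\lfloor d/K^{36}\rfloor,\qquad m=\lfloor k/K^{400}\rfloor,\qquad D=d-m,\qquad N=2^{\lfloor L/4\rfloor}.$$
A *block* is $b_0=\lfloor D\log_2N/100\rfloor$ bits. The symbol $\Xi$ denotes quantities bounded by $2^{d^{O(1)}}$ independently of $N$. We choose $C$ in Theorem 1.4 so that each such quantity is $N^{o(1)}$.

**Problem 3.1 (Masked Matrix).** Let $M\in[0,1)^{D\times m}$ and $W\in[0,1)^{D\times k}$ be uniform and independent. For a hidden matrix $U\in\mathbb R^{m\times k}$, Alice receives $M$, and Bob receives $W$ and $E=U/N-M^\top W$. Alice may use private coins.

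Split $[k]$ into $h$ equal groups. To *plant* a vector $y\in\mathbb R^m$ in $U$, choose one uniformly random column from each group and add $\rho y$ to it.

**Problem 3.2 (Hidden Chain).** Draw uniform $v_0,\dots,v_q\in\{\pm1\}^m$ and uniform distinct servers $j_1,\dots,j_q$. Let $y_a=(v_{a-1}-v_a)/2$. The distribution $\mathcal D_a$ starts from independent standard Gaussian matrices $U_1,\dots,U_s$ and plants $y_l$ in $U_{j_l}$ for each $l\le a$.

The coordinator receives $M$ and $v_0$. Server $j$ receives an independent $W_j$ and $E_j=U_j/N-M^\top W_j$. Under $\mathcal D_q$, the coordinator must output $x\in\mathbb R^m$ with $\langle v_q,x\rangle^2>K\|x\|_2^2$.

**Theorem 3.3.** A deterministic protocol using at most $sKb_0$ bits solves Problem 3.2 with probability $o(1)$.

We first deduce the regression bound from this theorem.

### 3.2 Reduction to ℓ_p Regression

*Proof of Theorem 1.4.* For $(x,z)\in\mathbb R^m\times\mathbb R^D$, let $f(x,z)$ be the $\ell_p$ norm of
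$$\Big(N^2(z-Mx),\ \ N^2(\langle v_0,x\rangle-m),\ \ \big(N(E_j^\top x+W_j^\top z)\big)_{j\le s}\Big).$$
The first two parts belong to the coordinator. The part of server $j$ equals $U_j^\top x+NW_j^\top(z-Mx)$. Writing $\mathbf U=[U_1,\dots,U_s]$, we therefore have $\|\mathbf U^\top x\|_p\le2f(x,z)$.

With probability $1-o(1)$, the following three statements hold.

1. The unplanted columns of $\mathbf U$ have least singular value at least $\sqrt{sk}/2$. Hence $\|\mathbf U^\top x\|_p\ge\frac12(sk)^{1/p}\|x\|_2$ for all $x$.
2. The Gram matrix of the $v_a$ is at least $mI/2$. So there is $x^\circ$, depending only on the $v_a$, with $\langle v_a,x^\circ\rangle=m$ for all $a$ and $\|x^\circ\|_2\lesssim\sqrt{qm}$. It is orthogonal to every $y_a$, so $\mathbf U^\top x^\circ$ is a centered Gaussian vector, and $f(x^\circ,Mx^\circ)\lesssim(sk)^{1/p}\sqrt{qm}$.
3. For each $a$, the $h$ columns that receive $y_a$ had, before planting, an average of norm at most $2\sqrt{m/h}$.

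Statement 1 implies $\|(x,z)\|_2\le\mathrm{poly}(d)f(x,z)$. So rounding the coefficients to multiples of $1/N$ changes $f$ everywhere by a factor $1\pm o(1)$. After multiplication by $N$, all entries are integers of magnitude at most $2^L$, except on an event of probability $o(1)$, where we clip them.

Let $(x,z)$ be a $2$-approximate solution of this integer instance. By statements 1 and 2,
$$\|\mathbf U^\top x\|_\infty\lesssim(sk)^{1/p}\sqrt{qm},\qquad\|x\|_2\lesssim\sqrt{qm},\qquad\langle v_0,x\rangle\ge m-1.$$
Averaging over the columns that receive $y_a$ and using statement 3 gives
$$\rho|\langle y_a,x\rangle|\lesssim m\sqrt q\,\big((sk)^{1/p}m^{-1/2}+h^{-1/2}\big).$$
Summing over $a$,
$$|\langle v_0-v_q,x\rangle|\lesssim mK^{13}\big(d^{(\sigma+1)/p-1/2}K^{204}+K^{-14}\big)=o(m).$$
Thus $\langle v_q,x\rangle^2\gtrsim(m/q)\|x\|_2^2$ and $x\neq0$, so $x$ solves Problem 3.2.

Fix the coins of the regression protocol by averaging. Theorem 3.3 shows that it needs more than $sKb_0=\Omega(sd^{1+c}L)$ bits. ∎

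### 3.3 Proof of Theorem 3.3

#### 3.3.1 An Invariance Lemma for Two Players

A *two-phase protocol* for Problem 3.1 has a first phase of $K^7$ blocks and a second phase of one block. Both phases may be fully interactive. For a partial or complete transcript $\omega$, let $F_\omega(U)$ be its probability when the hidden matrix is $U$.

**Lemma 3.4.** One can insert messages into the first phase, each determined by the sender's input and the preceding transcript, so that the following holds. The first phase of each complete transcript $\omega$ determines subspaces $S\subseteq\mathbb R^m$ and $T\subseteq\mathbb R^k$ of dimension at most $K^{15}$. With $V_\omega=\{\Pi_{S^\perp}Z\,\Pi_{T^\perp}:Z\in\mathbb R^{m\times k}\}$, every $U$ with $\|U\|_F\le N/2$ satisfies
$$\sum_\omega\ \sup_{\Delta\in V_\omega,\ \|\Delta\|_F\le d^2}|F_\omega(U+\Delta)-F_\omega(U)|\le N^{-1/5}.$$

*Proof.* **Step 1: Shapes.** A *shape* is an integer $e\times e$ matrix $P$, with $e\in\{m,k\}$, whose singular values are at least $1$ and whose column norms have product at most $2^e|\det P|$. Its *cells* are the level sets of $M\mapsto\lfloor MP\rfloor$ on $\mathbb R^{D\times e}$. Each cell has volume $|\det P|^{-D}$. We need two properties.

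*(a) At most $\Xi t^{k+1}$ shapes have $|\det P|\le t$.*

Indeed, over integer matrices with nonzero columns $P_i$, the sum of $\prod_i\|P_i\|_2^{-e-1}$ equals $(\sum_{x\in\mathbb Z^e\setminus0}\|x\|_2^{-e-1})^e\le\Xi$.

*(b) Let $P'$ be a real $e\times e$ matrix with singular values at least $1$. There is a shape $P''$ with $|\det P''|\ge|\det P'|$ such that every box $\{M':\|(M'-M)P'\|_{\max}\le\sqrt k\}$ meets at most $\Xi$ of its cells.*

To see this, take an SVD $P'=O\Sigma O'$ and round $2eO\Sigma$ entrywise to get $P''$. Then $P''=2eO\Sigma(I+Z)$ with $\|Z\|\le\frac14$. So its singular values are at least $1$, and $|\det P''|\ge(3e/2)^e\det\Sigma$. Its $i$th column has norm at most $\frac52e\Sigma_{ii}$, so $P''$ is a shape. Finally, $\|P'^{-1}P''\|\le3e$ bounds the number of cells met.

**Step 2: Announcements.** Let $\delta=N^{-DK^7}$. After each first-phase block, the probability of the transcript so far factors as $a(M)\,b(W,E)$, with $a,b\in[0,1]$. On the unit cubes, define the measures
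$$\alpha=(a+\delta)\,dM,\qquad\beta_E=(b(\cdot,E)+\delta)\,dW.$$
Alice announces a shape $P$ maximizing
$$\alpha(\text{the cell of }P\text{ containing }M)\cdot|\det P|^{3D/4},\tag{4}$$
with ties broken in a fixed order. Bob announces $Q$ in the same way, using $\beta_E$ and $W$.

The quantity (4) is at least $\delta$ at $P=I$ and at most $2|\det P|^{-D/4}$ in general. So the maximum exists, and $|\det P|,|\det Q|\le2N^{4K^7}$. Since $K^7k=o(D)$, each announcement has at most $N^{D/1000}$ possible values by (a). For the same reason, $|\det P|^k|\det Q|^m\le N^{D/500}$. In particular there are at most $1/\delta$ transcripts.

The *nodes* are the transcripts that end with a pair of announcements, together with the root and the complete transcripts. At the root, $P=I$ and $Q=I$ are maximizers. For a node, let $S$ be spanned by the left singular vectors with singular value above $N^{1/4}$ of all the shapes Alice has announced. Define $T$ likewise for Bob. Each shape contributes at most $17K^7$ vectors, so both dimensions are at most $K^{15}$. The spaces $V_\omega$ decrease along every path.

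**Step 3: Fourier decay.** Fix a node $\omega$ with latest shapes $P,Q$ and measures $\alpha,\beta_E$. Fix a child $\omega'$, with factors $a'$ and $b'$. For fixed $E$, let $\psi_E$ be the image of the measure $a'(M)b'(W,E)\,dM\,dW$ under $(M,W)\mapsto M^\top W$. For $\Theta\in\mathbb R^{m\times k}$ with singular values $\sigma_i$, put $\bar\sigma_i=\max(1,\sigma_i)$ and $\lambda(\Theta)=\prod_i\bar\sigma_i$. We claim that
$$|\hat\psi_E(P\Theta Q^\top)|\le\Xi\,|\alpha|\,|\beta_E|\,\lambda(\Theta)^{-D/4},\tag{5}$$
where $|\alpha|$ and $|\beta_E|$ denote total masses.

Restrict $M$ to a cell $\mathcal C$ of $P$, and $W$ to a cell $\mathcal C'$ of $Q$. Let $X$ and $Y$ be the fractional parts of $MP$ and $WQ$. Up to terms that depend on one player only, the phase $\langle P\Theta Q^\top,M^\top W\rangle$ equals $\langle\Theta,X^\top Y\rangle$.

Take a full SVD of $\Theta$, with orthogonal factors $O_1,O_2$. Apply Fact 1.8 to the vectors $(\sigma_iXO_1e_i)_{i\le m}$ and $(YO_2e_i)_{i\le m}$. Their coordinates are bounded by $\sqrt k\bar\sigma_i$ and $\sqrt k$, so the leading factor is at most $\Xi\lambda^D$.

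For fixed $M$, the points $M'\in\mathcal C$ that are close to it in the sense of Fact 1.8 lie in a box as in (b), with $P'=PO_1\mathrm{diag}(\bar\sigma_i)$. Here $|\det P'|=\lambda|\det P|$. Take $P''$ from (b). If a cell of $P''$ contains a point of $\mathcal C$ with $a'>0$, then Alice announces $P$ at that point. By maximality in (4), this cell has $\alpha$-mass at most $\alpha(\mathcal C)\lambda^{-3D/4}$.

So Alice's close pairs have mass at most $\Xi\alpha(\mathcal C)^2\lambda^{-3D/4}$. The same holds for Bob, with $\bar\sigma_i=1$ for $i>m$. The pair of cells thus contributes at most $\Xi\alpha(\mathcal C)\beta_E(\mathcal C')\lambda^{-D/4}$. Summing over pairs of cells gives (5).

**Step 4: Polynomial approximation.** Let $J=\lceil D/8\rceil$. Since $D/4-J\ge m+k$,
$$\int\lambda(\Theta)^{J-D/4}\,d\Theta\le\Xi\int\det(I+\Theta\Theta^\top)^{-(m+k)/2}\,d\Theta\le\Xi.$$
For the last bound, integrate one column at a time. For positive definite $G$ and $t>m$, the integral $\int\det(G+\theta\theta^\top)^{-t/2}d\theta$ equals $\det(G)^{-(t-1)/2}\int(1+\|\theta\|_2^2)^{-t/2}d\theta$.

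If $\Delta\in V_\omega$ has unit Frobenius norm, then $\|P^\top\Delta Q\|_F\le N^{1/2}$. Hence $|\langle P\Theta Q^\top,\Delta\rangle|\le\sqrt{mN}\,\lambda(\Theta)$. By (5) and Fourier inversion, $\psi_E$ has a $C^J$ density, and
$$|\partial^J_{\Delta/N}\psi_E|\le\Xi\,N^{-J/2}\,|\det P|^k|\det Q|^m\,|\alpha|\,|\beta_E|.$$

For $\|U\|_F<N$ we have
$$F_{\omega'}(U)=\int_{[-D-1,1]^{m\times k}}\psi_E(U/N-E)\,dE.$$
Fubini's theorem gives this for almost every $U$, and both sides are continuous. Indeed, for each full-rank $W$, the conditional probability on the left is the convolution of an integrable function with a bounded one.

Let $B_\omega$ be the ball of radius $N^{1/4}$ in $V_\omega$. By Taylor's theorem, $F_{\omega'}(U+\cdot)$ differs on $B_\omega$ from a polynomial of degree less than $J$ by at most
$$\epsilon_{\omega'}=\Xi\,N^{-J/4+D/500}\int|\alpha|\,|\beta_E|\,dE.$$

For fixed $E$, sum $|\alpha||\beta_E|$ over the transcripts just before a given round of announcements. The result is at most $4$, because $\sum ab=1$ and there are at most $1/\delta$ terms. Each such transcript leads to at most $N^{D/100+4D/1000}$ nodes $\omega'$. So on each level of the tree,
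$$\sum_{\omega'}\epsilon_{\omega'}\le\Xi\,N^{-D/32+0.016D}\le1/N.\tag{6}$$

**Step 5: Invariance.** We use Markov's polynomial inequality: a polynomial $g$ of degree at most $J$ on $[0,1]$ satisfies $|g'|\le2J^2\sup|g|$.

Apply it on segments that start at a maximizer of $|g|$ in $B_\omega$. This shows that $|g|\ge\frac12\sup|g|$ on a copy of $B_\omega$ shrunk by the factor $4J^2$. Therefore $\sup_{B_\omega}|g|\le\Xi\,\mathrm{avg}_{B_\omega}|g|$.

Put $\mu_\omega=\sup_{B_\omega}F_\omega(U+\cdot)$. Since $B_{\omega'}\subseteq B_\omega$,
$$\mu_{\omega'}\le\Xi\big(\mathrm{avg}_{B_\omega}F_{\omega'}(U+\cdot)+\epsilon_{\omega'}\big).$$
The children of $\omega$ have probabilities summing to $F_\omega$, so their averages sum to at most $\mu_\omega$. The root has $\mu=1$. Induction over the $K^7+1$ levels, using (6), gives $\sum\mu_\omega\le\Xi$ over complete transcripts.

Finally, apply Markov's inequality along the radii of $B_\omega$ for each complete transcript. The sum in the lemma is at most $2J^2d^2N^{-1/4}\Xi+2/N\le N^{-1/5}$. ∎

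#### 3.3.2 Hiding One Link

Consider a two-phase protocol, extended as in Lemma 3.4. Suppose Alice's coins determine a vector $y\in\{0,\pm1\}^m$. She sends $y$ during the second phase and ends by accepting or rejecting.

In the *null* experiment, $U$ is an independent standard Gaussian matrix. In the *planted* experiment, $y$ is planted in it. Call $y$ *aligned* if
$$\|\Pi_Sy\|_2^2>K^{20}\quad\text{or}\quad\|\Pi_TU^\top\Pi_{S^\perp}y\|_2^2>K^5\|\Pi_{S^\perp}U\Pi_T\|_F^2.$$
If $y$ is independent of $(U,S,T)$ and $\mathbb Eyy^\top\preceq I$, then $y$ is aligned with probability at most $2K^{-5}$.

**Lemma 3.5.** $\Pr_{\rm planted}[\text{accept}]\ge\Pr_{\rm null}[\text{accept}]-\Pr_{\rm null}[y\text{ aligned}]-O(K^{-5})$.

*Proof.* **Regularity.** We first show that the following hold in the null experiment with probability $1-O(K^{-5})$:

- (i) $\|U\|_F\le d^2$.
- (ii) In every group, the fraction of columns in each halfspace is within $K^{-70}$ of the Gaussian measure of that halfspace.
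- (iii) $\|\Pi_{S^\perp}U\Pi_T\|_F^2\le K^{20}\sqrt{mk}$.

Property (i) is a Gaussian tail bound. Property (ii) is the VC theorem, since each group has at least $K^{372}m$ columns.

For (iii), let $G$ be an independent Gaussian matrix. For fixed $\omega$ and $V=V_\omega$, the matrix $U'=U+\Pi_V(G-U)$ is standard Gaussian. Hence
$$\mathbb E\big[F_\omega(U)\|\Pi_VU\|_F^2\big]=\mathbb E\big[F_\omega(U')\|\Pi_VG\|_F^2\big].$$
Restrict the right side to $\|U\|_F,\|G\|_F\le d^2/2$, sum over $\omega$, and use Lemma 3.4 to replace $U'$ by $U$. This gives
$$\mathbb E\|\Pi_VU\|_F^2\ge\mathbb E\dim V-1\ge mk-k\,\mathbb E\dim S-mK^{15}-1.$$
Moreover, $\|\Pi_SU\|_F^2\ge k\dim S-K^{15}\|UU^\top-kI\|$, and $\mathbb E\|UU^\top-kI\|\lesssim\sqrt{mk}$.

The three matrices $\Pi_SU$, $\Pi_{S^\perp}U\Pi_T$ and $\Pi_VU$ form an orthogonal decomposition of $U$, and $\mathbb E\|U\|_F^2=mk$. So $\mathbb E\|\Pi_{S^\perp}U\Pi_T\|_F^2\lesssim K^{15}\sqrt{mk}$, which gives (iii).

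**Change of measure.** Planting adds $y\xi^\top$, where $\xi=\rho\sum_{l\le h}e_{i_l}$ and $i_l$ is uniform in group $l$. By Lemma 3.4 we may drop the component of this shift in $V_\omega$. The cost is at most $N^{-1/5}$ for each of the $3^m$ values of $y$. What remains of the shift is
$$\Delta=\Pi_Sy\,\xi^\top+\Pi_{S^\perp}y\,(\Pi_T\xi)^\top.$$
The Gaussian shift formula then gives
$$\Pr\nolimits_{\rm planted}[\text{accept}]\ge\mathbb E_{\rm null}\big[\mathbf 1_{\text{accept}}\mathbf 1_{\rm(i)}\,\mathcal L\big]-3^mN^{-1/5},\qquad\mathcal L=\mathbb E_\xi\,e^{\langle\Delta,U\rangle-\|\Delta\|_F^2/2}.$$

**The likelihood ratio.** Assume that (i)–(iii) hold and $y$ is not aligned. Let $u_i$ be the columns of $U$, let $w=\Pi_TU^\top\Pi_{S^\perp}y$, and define
$$X_i=\rho\langle u_i,\Pi_Sy\rangle-\tfrac12\rho^2\|\Pi_Sy\|_2^2,\qquad Y_i=\rho w_i-\tfrac12\rho^2hm\|\Pi_Te_i\|_2^2.$$
We have $\|\xi\|_2^2=h\rho^2$ and $\|\Pi_T\xi\|_2^2\le h\rho^2\sum_l\|\Pi_Te_{i_l}\|_2^2$. Therefore
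$$\mathcal L\ge\prod_{l\le h}\mathbb E_{i\in\text{group }l}\,e^{X_i+Y_i}.$$

Since $\|w\|_2^2\le K^{25}\sqrt{mk}\le K^{-175}k$, every group has
$$\mathbb E_i|Y_i|\le\sqrt{h/k}\,\|w\|_2+h^2K^{15}m/k\le K^{-70}.$$
Set $R=K^{35}$, and note that $e^{X_i+Y_i}\ge\min(e^{X_i},R)-R|Y_i|$.

By (ii), $\mathbb E_i\min(e^{X_i},R)$ is within $RK^{-70}$ of its value for a Gaussian column. Since $\rho\|\Pi_Sy\|_2\le1$, a Gaussian column has $\mathbb Ee^X=1$ and $\mathbb Ee^{2X}\le3$. So that value is at least $1-3/R$.

Each factor is therefore at least $1-O(K^{-35})$, and $\mathcal L\ge1-O(K^{-7})$. ∎

#### 3.3.3 From Two Players to s Players

*Proof of Theorem 3.3.* Measure time by the total number of bits sent, and let $b_1=\lfloor b_0/4\rfloor$. Put $\tau_0=0$. Let $\tau_a$ be the first time at which server $j_a$ has exchanged $b_1$ bits since $\tau_{a-1}$, or $\infty$ if this never happens.

The *view* $\mathcal V_a$ consists of $M$, all the $j_l$ and $v_l$, the pairs $(U_j,W_j)$ for $j\ne j_a$, and the transcript up to time $\tau_a$. Let $\eta_a$ be the total variation distance between its laws under $\mathcal D_a$ and $\mathcal D_{a-1}$, and set $\eta_0=0$. We claim that
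$$\eta_a\le\eta_{a-1}+O(K^{-5}).\tag{7}$$

Fix an event $\mathcal E$ determined by $\mathcal V_a$. We build a two-phase protocol in which Bob plays server $j_a$.

- Alice privately samples everything except $M$ and Bob's data, as in $\mathcal D_{a-1}$, and tells Bob $j_a$. She simulates all the other parties. Before each bit on Bob's link, she sends two control bits saying who speaks or that the phase has ended.
- The first phase simulates the protocol up to time $\tau_{a-1}$. If Bob's link exceeds $K^6b_0$ bits, Alice stops the simulation and will reject.
- In the second phase, Alice sends $y=y_a$, simulates up to time $\tau_a$, and accepts if $\mathcal E$ holds.

After padding, the two phases have the required lengths. The null experiment is $\mathcal D_{a-1}$, and the planted experiment is $\mathcal D_a$.

Under $\mathcal D_{a-1}$, given the transcript and $j_1,\dots,j_{a-1}$, the index $j_a$ is uniform among at least $s/2$ servers. So Alice stops early with probability at most $2K^{-5}$.

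The subspaces $S$ and $T$ are fixed functions of $M$, Bob's input, the indices $j_l$, and the transcript up to $\tau_{a-1}$. For $a\ge2$, alignment is thus an event determined by $\mathcal V_{a-1}$. Under $\mathcal D_{a-2}$, the vector $y_a$ is independent of all the inputs and indices, so this event has probability at most $2K^{-5}$. Under $\mathcal D_{a-1}$ its probability is then at most $2K^{-5}+\eta_{a-1}$. For $a=1$ the first phase simulates nothing, so independence holds directly. Lemma 3.5 now gives (7).

It follows that $\sum_{a\le q}\eta_a=O(q^2K^{-5})=O(1/K)$. Hence any event determined by $M$, the $j_l$, the $v_l$, and the transcript up to $\tau_a$ has the same probability under $\mathcal D_q$ and $\mathcal D_{a-1}$, up to $O(1/K)$.

Call $a$ *short* if $\tau_a<\infty$ and $\tau_a-\tau_{a-1}\le sb_1/\sqrt K$. At most $s/\sqrt K$ servers can exchange $b_1$ bits in an interval of this length. So $a$ is short with probability $O(K^{-1/2})$ under $\mathcal D_{a-1}$, and therefore also under $\mathcal D_q$.

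If $\tau_q<\infty$, the budget $sKb_0$ forces all but $5K^{3/2}$ of the $q=K^2$ indices to be short. By Markov's inequality, $\Pr_{\mathcal D_q}[\tau_q<\infty]=O(K^{-1/2})$.

Finally, consider the event that $\tau_q=\infty$ and the output solves Problem 3.2. Under $\mathcal D_{q-1}$, the vector $v_q$ is independent of the output, so this event has probability at most $1/K$. Under $\mathcal D_q$ it has probability $O(1/K)$. The total success probability is $O(K^{-1/2})$. ∎

## 4 Conclusion and Future Directions

**Few servers.** Theorem 1.4 identifies the optimal additive exponent, but its constant $c$ is small and it needs $L$ to be at least a polynomial in $d$. It does not determine the complexity for $p>4$ and $s\ll d^{p/2-1}$, or for logarithmic $L$.

**Rounds.** Algorithm 1 uses $\tilde O(d^{\max(1,p/2-1)})$ rounds, while the embedding protocols use polylogarithmically many. We do not know whether $\tilde O(sdL+d^2L)$ bits suffice in polylogarithmically many rounds for $2<p\le4$.
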